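# Finite-Dimensional Analytic Control-Affine Systems with Everywhere Convergent Volterra Series Are Bilinear Cascades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identification in a Fock space presupposes that the Volterra series of the unknown system converges for every input. We determine which finite-dimensional analytic control-affine systems have this property on a finite time interval. They are exactly those having the same Volterra kernels as a finite cascade of time-varying bilinear systems joined by entire memoryless maps. The number of stages can be taken to be at most the state dimension. These are also exactly the systems of this class which belong to some weighted Fock space with an everywhere defined reproducing kernel.

Membership in the Fock space of Zyla and de Figueiredo forces more. The cascade can then be made of a nilpotent bilinear stage, one further bilinear stage, and a chain of integrators. This last condition is necessary but not sufficient.

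The proofs combine a value-distribution estimate for Lie algebras of vector fields with the structure theory of Cartan and Guillemin. The results are illustrated on nonlinear oscillators.

## 1. Introduction

Consider, on $I=[0,1]$, the system $\Sigma$ given by

$$\dot x=f_0(t,x)+\sum_{i=1}^m u_i(t)f_i(t,x),\qquad x(0)=x^0,\qquad y=h(t,x),\tag{1.1}$$

with state in $\mathbb R^d$ or $\mathbb C^d$ and scalar output. We assume throughout that the solution for $u=0$ exists on $I$, and that the $f_i$ and $h$ are analytic near its graph. For small inputs,

$$y(t)=V_t(u)=\sum_{n\ge0}V_{t,n}(u),\qquad V_{t,n}(u)=\frac1{n!}\int_{I^n}h_n(t;s)\,u(s_1)\cdots u(s_n)\,ds,\tag{1.2}$$

where the kernels are symmetric and summation over input indices is understood [4, 5]. Two systems are *equivalent* if they have the same kernels.

For positive weights $\lambda_n$, let $F_\lambda$ be the space of series with $\|V_t\|^2=\sum\lambda_n\|h_n\|_2^2/n!<\infty$. We call $\lambda$ *admissible* if $(n!\lambda_n)^{1/n}\to\infty$. This says that the reproducing kernel $\sum (u,v)^n/(n!\lambda_n)$ is defined for all $L^2$ inputs. The choice $\lambda_n=\rho^n$ gives the space $F_\rho$ of Zyla and de Figueiredo [1]; for weighted spaces see [2]. The Cauchy–Schwarz inequality gives

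$$|V_{t,n}(u)|\le\|V_t\|\,\|u\|_2^n\,(n!\lambda_n)^{-1/2}.\tag{1.3}$$

The minimax estimator of [1] and its error bounds require the unknown system to lie in such a space. The one example treated there is bilinear. Two questions arise. (The symbol ‖ closes statements and proofs.)

**Problem 1.** Find all systems (1.1) whose Volterra series converges for every input, and all which belong to some admissible $F_\lambda$. ‖

**Problem 2.** Find what further structure is forced by membership in $F_\rho$. ‖

By a *bilinear cascade of depth $r$* we mean a system

$$\dot\xi_j=\sum_i u_i(t)B_{ji}(t,\xi_1,\dots,\xi_{j-1})\,\xi_j\quad(1\le j\le r),\qquad y=\chi(t,\xi_1,\dots,\xi_r),\tag{1.4}$$

with given initial states $\xi_j(0)\in\mathbb C^{N_j}$. The matrices $B_{ji}$ and the function $\chi$ are holomorphic for $t$ in a complex neighborhood of $I$ and for *all* values of the $\xi$'s. We call such maps *entire links*.

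Theorem 5.1 shows that both classes in Problem 1 consist exactly of the systems equivalent to a bilinear cascade, and that depth $r\le d$ suffices. No controllability, observability or completeness is assumed. Theorem 6.1 shows that in $F_\rho$ the first stage can be taken nilpotent, and every stage after the second an integrator.

Sections 2 and 3 convert convergence of (1.2) into a property of a Lie algebra. Section 4 contains the main estimate. The two problems are treated in Sections 5 and 6, and an example is given in Section 7.

As to earlier work, global convergence for bilinear systems is classical [3, 4]. Gray and Wang [6] give a sufficient condition on the coefficients of the series, and Thitsa and Gray [7] show that feedback can destroy global convergence. The closest structure theorem is that of Crouch [8], by which a realizable *finite* Volterra series is realized by a cascade of linear systems with polynomial links. Theorem 5.1 is its counterpart for infinite series. Cascade decompositions were studied by Krener [9] and Fliess [11], starting from hypotheses on Lie algebras or invariant foliations. Here those hypotheses have to be deduced from convergence alone.

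The Lie algebra of Section 3 comes from Fliess's realization theory [10]. Section 4 is modelled on Wronskian arguments and Borel's growth lemma in Nevanlinna theory [12].

## 2. Volterra Kernels at Complex Times

Constants denoted by $C$ or $c$ may change from line to line. Let $\varphi_t$ be the flow of $f_0$ from time $0$. The substitution $x=\varphi_t(x^0+z)$ gives

$$\dot z=\sum_i u_iG_i(t,z),\qquad z(0)=0,\qquad y=H_t(z).$$

Here $G_i$ and $H$ are bounded and holomorphic for $z$ in a polydisc and $t$ in a bounded convex open set $D\subset\mathbb C$ containing $I$.

A *letter* is a pair $a=(i,s)$, with index $1\le i\le m$ and time $s\in D$. Put $G_a=G_i(s,\cdot)$. For a word $w=a_1\cdots a_n$ put

$$c_t(w)=(G_{a_1}\cdots G_{a_n}H_t)(0),\qquad \operatorname{var}w=|s_1|+|s_2-s_1|+\dots+|s_n-s_{n-1}|.$$

When $0<s_1<\dots<s_n<t$, the number $c_t(w)$ is the corresponding value of $h_n$. Cauchy's inequalities give $|c_t(w)|\le C^{n+1}n!$ for all words and all $t\in D$.

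**Definition 2.1.** A family of words is *bounded* if its times lie in a compact subset of $D$ and its variations are bounded. Let $c$ be a function of words which is holomorphic in the times. It is *entire* if $\sup_{|w|=n}|c(w)/n!|^{1/n}\to0$ on each bounded family. It has *finite order* if on each bounded family $|c(w)|\le C^{n+1}(n!)^{1-\eta}$ for some $C$ and some $\eta\in(0,1)$. ‖

We use the two-constants theorem [13] in the following form.

**Lemma 2.1.** Let $U\subset\mathbb C$ be a bounded domain, $U_0\subset U$ compact, and $E\subset U\cap\mathbb R$ compact of positive length. There is $\theta\in(0,1)$ such that $\sup_{U_0}|F|\le(\sup_E|F|)^\theta(\sup_U|F|)^{1-\theta}$ for every bounded holomorphic $F$ on $U$. ‖

Together with Egorov's theorem, this has the following consequence.

(∗) If $|F_n|\le C^{n+1}$ on $U$ and $|F_n|^{1/n}\to0$ on a real set of positive measure, then $|F_n|^{1/n}\to0$ locally uniformly on $U$.

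**Proposition 2.1.** Let $0<t\le1$.

(i) If (1.2) converges for every continuous real input, then $c_t$ is entire.

(ii) If $V_t\in F_\rho$, then $c_t$ has finite order.

(iii) If the hypothesis of (i) holds on a set of times of positive measure, then $c_t$ is entire uniformly for $t$ in compact subsets of $D$. ‖

**Proof.** Let $b_n=\sup|V_{t,n}(u)|$ over complex $u$ with $\|u\|_\infty\le1$. In case (ii), (1.3) gives $b_n\le C^{n+1}(n!)^{-1/2}$.

*Step 1: in case (i), $b_n^{1/n}\to0$.* Apply (∗) to $\zeta\mapsto V_{t,n}(u+\zeta v)$, first for real and then for complex continuous $u,v$. The sum of the series is thus holomorphic on every complex line of $C(I;\mathbb C^m)$. It is continuous near $0$, hence everywhere by Zorn's theorem [14]. It is therefore bounded on Lipschitz balls, which are compact. By Cauchy's inequalities, $|V_{t,n}|^{1/n}\to0$ uniformly on each Lipschitz ball.

Let $[\cdot]$ be the Hölder seminorm of exponent $2/3$, and let $\gamma$ be the primitive of a bounded input. Young's integral inequality [15] gives $[z]\le C[\gamma](1+[z])$ as long as $z$ stays in half the polydisc. If $[\gamma]$ is small, $z$ therefore stays there throughout $I$. Cauchy's inequalities now give

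$$|V_{t,n}(u)|\le C^{n+1}[\gamma]^n.\tag{2.1}$$

Let $\|u\|_\infty\le1$, and extend $u$ by zero. Put $u^j(s)=2^j\int_s^{s+2^{-j}}u$ and $u^{-1}=0$. The difference $u^j-u^{j-1}$ is bounded by $2$, has Lipschitz constant $O(2^j)$, and has primitive $O(2^{-j})$. The seminorm of that primitive is thus $O(2^{-j/3})$.

Consider $\sum_{j=0}^J\zeta^j(u^j-u^{j-1})$. For $|\zeta|=1/4$ it lies in a fixed Lipschitz ball. For $|\zeta|=6/5<2^{1/3}$ its primitive has bounded seminorm, so (2.1) applies. By the three-circles theorem, $|V_{t,n}(u^J)|^{1/n}\to0$ uniformly in $u$ and $J$. Since $u^J\to u$ in $L^1$, Step 1 follows.

*Step 2: arbitrary times.* For a Lipschitz path $\sigma:I\to D$ and $\|v\|_\infty\le1$, put

$$P_n(\sigma,v)=\sum_{i_1,\dots,i_n}\int_{\tau_1<\dots<\tau_n}c_t\big((i_1,\sigma(\tau_1))\cdots(i_n,\sigma(\tau_n))\big)\prod_jv_{i_j}(\tau_j)\,d\tau .$$

Always $|P_n|\le C^{n+1}$. If $\sigma$ maps into $[0,t]$ and $\sigma'\ge t/4$, a change of variables gives $|P_n|\le(4/t)^nb_n$.

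Fix $\Lambda$ and a compact convex set $D_0$ with $I\subset D_0\subset D$. Let $\sigma$ map into $D_0$ with Lipschitz constant at most $2\Lambda$. Write $\sigma=\sigma_0+\alpha+\sqrt{-1}\,\beta$, where $\sigma_0(\tau)=t/4+t\tau/2$ and $\alpha,\beta$ are real. The last estimate holds for $\sigma_0+\zeta\alpha+\zeta'\beta$ when $\zeta,\zeta'$ lie in a fixed small real interval.

Apply Lemma 2.1 in $\zeta$, and then in $\zeta'$, to reach small complex values. Apply it once more to the family $\sigma_0+\zeta(\sigma-\sigma_0)$, with $\zeta$ in a fixed complex neighborhood of $[0,1]$. We obtain

$$|P_n(\sigma,v)|\le C^{n+1}b_n^\theta,$$

with $C$ and $\theta>0$ independent of $n,\sigma,v$.

Let $w$ have length $n$, times in $D_0$, and $\operatorname{var}w\le\Lambda$. Choose such a $\sigma$ equal to $s_j$ on successive intervals of length $1/(2n)$. On the $j$th interval let $v$ be $z_j$ times the $i_j$th unit vector, and let $v=0$ elsewhere. The coefficient of $z_1\cdots z_n$ in $P_n$ is $(2n)^{-n}c_t(w)$. Hence $|c_t(w)|\le C^{n+1}n!\,b_n^\theta$, which proves (i) and (ii).

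For (iii), apply (∗) to $t\mapsto c_t(w_n)/n!$, for an arbitrary sequence of words $w_n$ of length $n$ in a bounded family. ‖

## 3. Entire Actions of the Free Lie Algebra

Let $\mathcal L$ be the free complex Lie algebra on the letters, regarded as a subspace of the span of the words. It is spanned by the brackets $[w]=[a_1,[a_2,\dots,a_n]]$. We extend $c_t$ linearly.

Let $\mathcal O_q=\mathbb C[[x_1,\dots,x_q]]$, let $W_q$ be the Lie algebra of formal vector fields, and let $j^k$ denote truncation at degree $k$. With the formal topology these spaces are linearly compact, that is, inverse limits of discrete finite-dimensional spaces. In such a space a closed subspace of finite codimension is open, and any separating set of continuous functionals spans the continuous dual.

A homomorphism $\pi:\mathcal L\to W_q$ is *transitive* if the values $(\pi Z)(0)$ fill $\mathbb C^q$. Its *isotropy* is $\{Z:(\pi Z)(0)=0\}$. Every subalgebra of codimension $q$ is the isotropy of a transitive homomorphism [16].

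**Lemma 3.1.** Let $\mathcal L$ be represented on $\mathcal O_q^e$ by operators $\nabla_Z=v_Z+\mu_Z$, where $v:\mathcal L\to W_q$ is transitive and $\mu_Z$ is a matrix over $\mathcal O_q$. The components of the maps $S\mapsto(\nabla_{a_1}\cdots\nabla_{a_l}S)(0)$, $l\ge0$, span the continuous dual of $\mathcal O_q^e$. ‖

**Proof.** If $S$ vanishes to order exactly $j\ge1$, some $\nabla_ZS$ vanishes to order exactly $j-1$. The functionals therefore separate points. ‖

Apply this to the adjoint action of a transitive $\pi$. An ideal of $\pi\mathcal L$ whose members all vanish at $0$ must be zero. Also, if $\pi\mathcal L$ is nilpotent, its members are determined by jets of a fixed order, so it is finite-dimensional.

**Definition 3.1.** A homomorphism $\pi$ from $\mathcal L$ to a linearly compact Lie algebra is *entire*, or has *finite order*, if $w\mapsto\ell(\pi[w])$ has that property for every continuous functional $\ell$. ‖

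For a set $\mathcal T$ of times, put

$$P_{\mathcal T}=\{Z\in\mathcal L:\ c_t(Zw)=0\text{ for all }t\in\mathcal T\text{ and all words }w\}.$$

This is a subalgebra. It contains every $Z$ whose vector field, built from the $G_a$, vanishes at $0$. Its codimension is thus at most $d$. If $\mathcal T\subset I$ has positive measure, then $P_{\mathcal T}=P_D$ by analyticity.

**Lemma 3.2.** If $c_t$ is entire (of finite order) for each $t\in\mathcal T$, then every transitive $\pi$ with isotropy $P_{\mathcal T}$ is entire (of finite order). ‖

**Proof.** The components of $Z\mapsto(\pi Z)(0)$ are finite combinations of functionals $Z\mapsto c_t(Zw')$. The bracket $[w]$ is a signed sum of $2^{|w|-1}$ words. Each consists of a subword of $w$ followed by the reversed complementary subword, so its variation is at most $2\operatorname{var}w$. These functionals therefore have the stated property. The property survives composition with $\operatorname{ad}a$, and Lemma 3.1 completes the proof. ‖

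A *train* is a finite sequence $g=(a_1,z_1)\cdots(a_l,z_l)$ of letters with complex amplitudes. It may be pictured as a train of impulses whose times need not be ordered. Put $\|g\|=\sum|z_j|$, and let $\operatorname{var}g$ be the variation of its word. The train $\zeta g$ has amplitudes $\zeta z_j$. The train $g^{-1}$ has reversed order and opposite amplitudes. The empty train is $1$.

For entire $c$ and $\pi$, define

$$c(g)=c(e^{z_1a_1}\cdots e^{z_la_l}),\qquad A_gZ=\pi(e^{z_1\operatorname{ad}a_1}\cdots e^{z_l\operatorname{ad}a_l}Z),\tag{3.1}$$

by expanding in powers of $z$ and applying $c$ or $\pi$ termwise.

The terms of degree $n$ have total weight $\|g\|^n/n!$, and repeating or deleting letters does not increase variation. The series thus converge for all amplitudes, the second after applying any continuous functional. They are holomorphic in amplitudes and times. They are uniformly bounded when $\|g\|$ is bounded and the words range over a bounded family, with $Z$ a bracket of bounded length.

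Identities of power series in $z$ consequently hold for all amplitudes. In particular, $A_g$ is a homomorphism into the closure of $\pi\mathcal L$, and

$$\partial_zA_{g(a,z)g'}Z=[A_ga,\;A_{g(a,z)g'}Z].\tag{3.2}$$

The quantities (3.1) are unchanged by *reduction*, that is, by merging adjacent equal letters or deleting a zero amplitude. Finally, the closure of $A_g\mathcal L$ contains $A_{gg^{-1}}\mathcal L=\pi\mathcal L$. So $A_g\mathcal L$ is dense in the closure of $\pi\mathcal L$.

## 4. A Bound on the Growth of Jets

The main estimate requires two lemmas.

**Lemma 4.1.** Let $\mathcal W\subset\mathcal O_q^e$ be a subspace, let $p,q\ge1$, and suppose that $N=\dim j^k\mathcal W\ge2ep(k+1)^{q-1}$. There is $C$ such that, for every operator $\nabla=v+\mu$ and all $S_1,\dots,S_N\in\mathcal W$,

$$\max(1,|v(0)|)^{pN/2}\,|\det(j^kS_b)|\le C\prod_{b=1}^N\big(|j^kS_b|+|j^k\nabla^pS_b|\big).\tag{4.1}$$

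The determinant is taken in a fixed basis of $j^k\mathcal W$. ‖

**Proof.** For $|v(0)|\le1$ this is Hadamard's inequality. Let $\mathcal W^j$ consist of the degree $j$ parts of members of $\mathcal W$ vanishing to order at least $j$. Then $\sum_{j\le k}\dim\mathcal W^j=N$.

Fix a unit vector $\mathbf v$. On $e$-tuples of polynomials of degree at most $k$, the kernel of $\partial_{\mathbf v}^p$ has dimension at most $ep(k+1)^{q-1}$. The ranks $r_j$ of $\partial_{\mathbf v}^p$ on the $\mathcal W^j$ therefore have sum $r\ge N/2$. Choose coordinates on $\mathcal W^j$ consisting of $r_j$ coefficients of degree $j-p$ of $\partial_{\mathbf v}^pS$, together with some coefficients of degree $j$ of $S$.

Now replace $\partial_{\mathbf v}$ by $\nabla$. This gives $N$ functionals on $j^k\mathcal W$. Those of level $j$ depend only on $j^jS$. On series of order at least $j$ they agree with the functionals formed from $\partial_{v(0)}$. Their matrix is thus block triangular, and its determinant is a homogeneous polynomial $\Delta(v(0))$ of degree $pr$, with $\Delta(\mathbf v)\ne0$.

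Hadamard's inequality bounds $|\Delta(v(0))\det(j^kS_b)|$ by the right side of (4.1). This proves (4.1) for directions near $\mathbf v$. Compactness of the unit sphere finishes the proof. ‖

**Lemma 4.2.** Let $F$ be vector-valued and holomorphic on a closed polydisc of radius $\delta\le1/2$. For any finite set of derivatives at the center,

$$\log^+\max_\beta|\partial^\beta F|\le2\int\log^+|F|+C\log(1/\delta).$$

The integral is the mean over the distinguished torus. The constant depends only on the number of variables and the set of derivatives. ‖

**Proof.** On a concentric polydisc of radius $c\delta$ the product Poisson kernel is at most $2$. Since $\log^+|F|$ is nonnegative and plurisubharmonic, it is bounded there by twice its mean. Apply Cauchy's inequalities on the smaller polydisc. ‖

It matters below that the factor $2$ does not depend on the order of the derivatives.

Let $q\ge1$, and let $\mathfrak s$ be a finite-dimensional Lie algebra, possibly zero. Put $\mathfrak h=(\mathfrak s\otimes\mathcal O_q)\rtimes W_q$, and write its elements as $Y=(\phi(Y),v(Y))$. Let $\nabla_Y=v(Y)+\mu_Y$ be a continuous representation of $\mathfrak h$ on $\mathcal O_q^e$. Let $Q:\mathfrak h^\nu\to\mathcal O_q^e$ be a continuous multilinear map with

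$$\sum_jQ(Y_1,\dots,[Y,Y_j],\dots,Y_\nu)=\nabla_YQ(Y_1,\dots,Y_\nu).\tag{4.2}$$

Let $\pi:\mathcal L\to\mathfrak h$ be entire, with $v\pi$ transitive. For $\mathbf w=(w_1,\dots,w_\nu)$ put $Q_g(\mathbf w)=Q(A_g[w_1],\dots,A_g[w_\nu])$. Let $\mathcal W$ be the closed span of the $Q_1(\mathbf w)$. It contains every $Q_g(\mathbf w)$ and its derivatives in the times. Fix $\kappa_1>0$ with $\{|s|\le2\kappa_1\}\subset D$.

**Proposition 4.1.** Suppose that for each $l$ there is $C_l$ such that

$$|Q_g(\mathbf w)(0)|\le(2+\|g\|)^{C_l}\prod_{j=1}^\nu\big(1+|v(A_g[w_j])(0)|\big)^2\tag{4.3}$$

whenever $|w_j|\le l$, $\operatorname{var}g\le\kappa_1$, and all times in $\mathbf w$ lie within $(2+\|g\|)^{-C_l}$ of a point $s$ with $|s|\le\kappa_1$. Then $\dim j^k\mathcal W=O(k^{q-1})$, or $v\pi\mathcal L$ is nilpotent. ‖

**Proof.** Put $p=64\nu$. If the first alternative fails, fix $k$ with $N=\dim j^k\mathcal W\ge2ep(k+1)^{q-1}$. For $\kappa\le\kappa_1$ define

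$$T(R,\kappa)=\sup\int_{|\zeta|=1}\log^+|v(A_{\zeta g}a)(0)|.$$

The integral is a mean, and the supremum is over trains $g$ and letters $a$ with $\|g\|\le R$ and $\operatorname{var}(ga)\le\kappa$. This function is nondecreasing, and it is finite because $\pi$ is entire.

*Step 1: a determinant.* For fixed indices, $j^kQ_1(\mathbf w)$ is holomorphic in the times. It therefore lies in the span of its derivatives at the point where all times are $0$. Choose index patterns $\mathbf w_b$ and time derivatives $\partial^{\beta_b}$, $b=1,\dots,N$, which give a basis of $j^k\mathcal W$ there. For some $\kappa_0\in(0,\kappa_1]$, their determinant has modulus at least $c>0$ whenever all times equal a point $s$ with $|s|\le\kappa_0$.

Take $g$ and $a=(i,s)$ as in the definition of $T(R,\kappa)$, with $\kappa<\kappa_0$. Put

$$Y(\zeta)=A_{\zeta g}a,\qquad S_b(\zeta)=\partial^{\beta_b}Q_{\zeta g}(\mathbf w_b)\big|_{\text{all times of }\mathbf w_b\text{ equal }s}.$$

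The function $\det(j^kS_b(\zeta))$ is entire. By Jensen's inequality,

$$\int_{|\zeta|=1}\log|\det(j^kS_b)|\ge\log c.\tag{4.4}$$

*Step 2: the columns.* Let $g'$ be an auxiliary train, and put

$$\tilde g=g'\,(\zeta g)\,(a,z_0),\qquad F_b=Q_{\tilde g}(\mathbf w_b)(0).$$

Regard $F_b$ as a function of $z_0$ and the amplitudes and times of $g'$, all centered at $0$, and of the times of $\mathbf w_b$, centered at $s$. By (3.2) and (4.2), differentiation at the center in $z_0$ applies $\nabla_{Y(\zeta)}$. Differentiation in the amplitudes of $g'$ applies the operators $\nabla_{\pi a'}$ belonging to its letters.

Use Lemma 3.1, and expand in the times as in Step 1. Concatenating finitely many index patterns, we find one fixed pattern for $g'$ with the following property: $|j^kS_b|+|j^k\nabla_Y^pS_b|$ is at most a constant times the largest of a fixed finite set of derivatives of $F_b$ at the center.

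Let $L$ be a sufficiently large constant, and assume

$$0<\delta\le(3+R)^{-L},\qquad \kappa+L\delta\le\kappa_0.\tag{4.5}$$

Apply Lemma 4.2 to $F_b$, and use (4.3) on the torus. This leaves $\nu$ terms $\log^+|v(A_{\tilde g}[w'a'])(0)|$, each with coefficient $4$, where $w'a'$ runs through the words of $\mathbf w_b$.

Let $g''$ be a train with word $w'$. Then $A_{\tilde g}[w'a']$ is a derivative of $A_{\tilde gg''}a'$ in the amplitudes of $g''$. A second use of Lemma 4.2 leaves $\nu$ means of $\log^+|v(A_{\tilde gg''}a')(0)|$, each with coefficient $8$. All errors are $O(\log(1/\delta))$.

On these tori $\|\tilde gg''\|\le R+L\delta$ and $\operatorname{var}(\tilde gg''a')\le\kappa+L\delta$. Multiplying every auxiliary amplitude by $\zeta$ preserves the torus measures, and makes $\tilde gg''$ equal to $\zeta$ times a train independent of $\zeta$. Averaging over $\zeta$ first, we get

$$\int_{|\zeta|=1}\log^+\big(|j^kS_b|+|j^k\nabla_Y^pS_b|\big)\le8\nu\,T(R+L\delta,\kappa+L\delta)+C\log(1/\delta).\tag{4.6}$$

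*Step 3: iteration.* Take logarithms in (4.1), average, and insert (4.4) and (4.6). Since $pN/2=32\nu N$, taking the supremum over $g,a$ gives

$$T(R+L\delta,\kappa+L\delta)\ge4T(R,\kappa)-C_0\log(1/\delta)\tag{4.7}$$

under (4.5), with $C_0>0$ independent of $R,\kappa,\delta$.

Given $R$, put $\delta_j=2^{-j}(4+R)^{-L'}$. Here $L'\ge L$ is a constant so large that $L\sum\delta_j\le\min(1,\kappa_0/2)$. Put $\Theta=C_0\log(1/\delta_0)$, so that $C_0\log(1/\delta_j)\le2^j\Theta$.

If $T(R,\kappa_0/2)\ge\Theta$, then $j$ successive applications of (4.7) give a value of $T$ at least $2^j\Theta$. This contradicts $T(R+1,\kappa_0)<\infty$. Hence $T(R,\kappa_0/2)\le C_0L'\log(4+R)$ for all $R$.

Each function $\zeta\mapsto v(A_{\zeta g}a)(0)$ with $\operatorname{var}(ga)\le\kappa_0/2$ is therefore a polynomial of degree at most $C_0L'$. So $(v\pi[w])(0)=0$ for $|w|>C_0L'+1$. This holds first for times near $0$, and then for all times by analyticity. These brackets span an ideal of $v\pi\mathcal L$ vanishing at $0$, and that ideal is zero. ‖

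**Corollary 4.1.** If $\pi:\mathcal L\to W_q$ is transitive and entire, with $q\ge1$, then $\dim j^k\pi\mathcal L=O(k^{q-1})$. ‖

**Proof.** Take $\mathfrak s=0$, $\nu=1$, $Q$ the identity and $\nabla=\operatorname{ad}$. Then (4.3) is trivial. In the nilpotent alternative $\pi\mathcal L$ is finite-dimensional. ‖

## 5. Structure in the Everywhere Convergent Case

Until Section 5.3, assume the hypothesis of Proposition 2.1(iii). Let $\pi:\mathcal L\to W_q$ be transitive with isotropy $P_D$, so that $q\le d$. It is entire by Lemma 3.2. Let $\mathfrak g$ be the closure of $\pi\mathcal L$, and let $\mathfrak g_0=\{Y\in\mathfrak g:Y(0)=0\}$. If $q=0$, the output does not depend on the input and there is nothing to prove.

### 5.1. Algebraic Considerations

We use the following form of the Cartan–Guillemin theorem; see [17], [18] and [19, §6].

*A closed transitive subalgebra $\mathfrak g\subset W_q$ has a finite chain of closed ideals $\mathfrak g=\mathfrak i_0\supset\mathfrak i_1\supset\dots\supset0$ in which each factor $\mathfrak i_l/\mathfrak i_{l+1}$ is abelian or is a nonabelian minimal closed ideal of $\mathfrak g/\mathfrak i_{l+1}$. A nonabelian factor has the form $\mathfrak s\hat\otimes\mathcal O_{q'}$, with $\mathfrak s$ simple and linearly compact. Its continuous derivations form*

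$$\mathfrak d=(\operatorname{Der}\mathfrak s\,\hat\otimes\,\mathcal O_{q'})\rtimes W_{q'}.$$

*Either $\mathfrak s$ is finite-dimensional, or it is the algebra of all, of divergence-free, of Hamiltonian, or of contact fields in some $W_e$. In the latter cases $\operatorname{Der}\mathfrak s$ is its normalizer in $W_e$.*

For a nonabelian factor, let $\theta:\mathfrak g\to\mathfrak d$ be the adjoint action. Its image contains $\mathfrak s\hat\otimes\mathcal O_{q'}$. It is continuous, because the functionals $X\mapsto\ell(XY)$, with $Y$ in the factor and $\ell$ continuous, separate the points of $\mathfrak d$. Thus $\theta\pi$ is entire, and it has finite order if $\pi$ does.

**Lemma 5.1.** For each nonabelian factor, the projection $\mathfrak k$ of $\theta\mathfrak g$ to $W_{q'}$ is transitive, and $\mathfrak s$ is finite-dimensional. ‖

**Proof.** Choose $Z_1,\dots,Z_b\in\mathfrak k$ whose values at $0$ form a basis of $\mathfrak k(0)$. Let $J$ consist of the $f\in\mathcal O_{q'}$ with $(Ef)(0)=0$ for every $E$ in the enveloping algebra $U(\mathfrak k)$. This is a proper $\mathfrak k$-invariant ideal. By the Poincaré–Birkhoff–Witt theorem, it is the kernel of the surjection $f\mapsto(e^{t_1Z_1}\cdots e^{t_bZ_b}f)(0)$ onto $\mathcal O_b$. If $b<q'$, then $J\ne0$, and $\mathfrak s\hat\otimes J$ contradicts minimality.

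If $\mathfrak s$ were infinite-dimensional, $\theta\pi$ would be a transitive entire homomorphism into $W_{e+q'}$. Each of the four listed algebras contains a family parametrized by an arbitrary function of $e$ variables, so that $\dim j^k\mathfrak s\ge ck^e$. Hence $\dim j^k\theta\pi\mathcal L\ge c'k^{e+q'}$, contrary to Corollary 4.1. ‖

Every factor therefore has a neighborhood base at $0$ consisting of open ideals of that factor.

**Lemma 5.2.** There are open subalgebras $\mathfrak g=\mathfrak p_0\supset\dots\supset\mathfrak p_r$, each an ideal in its predecessor, with $r\le q$ and $\mathfrak p_r\subset\mathfrak g_0$. ‖

**Proof.** Take a maximal chain of subalgebras $\mathfrak g=\mathfrak q_0\supsetneq\dots\supsetneq\mathfrak q_r=\mathfrak g_0$. Let $\mathfrak n_j$ be the largest ideal of $\mathfrak q_{j-1}$ contained in $\mathfrak q_j$. It is closed. It suffices to prove that it has finite codimension, since we can then put $\mathfrak p_j=\mathfrak n_1\cap\dots\cap\mathfrak n_j$.

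Write $\mathfrak q,\mathfrak q',\mathfrak n$ for $\mathfrak q_{j-1},\mathfrak q_j,\mathfrak n_j$. Let $l$ be the last index for which $J=\mathfrak i_l\cap\mathfrak q$ is not contained in $\mathfrak q'$. Maximality gives $J+\mathfrak q'=\mathfrak q$.

The image of $\mathfrak i_l\cap\mathfrak q'$ in $\mathfrak i_l/\mathfrak i_{l+1}$ contains an open ideal. Its preimage $J'$ in $J$ is an ideal of $J$ of finite codimension. It lies in $\mathfrak q'$, because $\mathfrak i_{l+1}\cap\mathfrak q\subset\mathfrak q'$. Since $U(\mathfrak q)=U(\mathfrak q')U(J)$, the ideal of $\mathfrak q$ generated by $J'$ also lies in $\mathfrak q'$. Thus $J'\subset\mathfrak n$.

The image of $J$ in $\mathfrak q/\mathfrak n$ is consequently a finite-dimensional ideal, and its centralizer has finite codimension. The intersection of this centralizer with $\mathfrak q'/\mathfrak n$ is normalized by both $J$ and $\mathfrak q'$. It is therefore an ideal, hence zero. So $\mathfrak q/\mathfrak n$ is finite-dimensional. ‖

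### 5.2. Construction of the Stages

**Definition 5.1.** A *model* for an open subalgebra $\mathfrak p\subset\mathfrak g$ consists of the state equations of a cascade (1.4), with $t\in D$, and a closed complex submanifold $M$ of its state space, containing the initial state $o$, such that:

(a) $M$ is connected, and its first two homotopy groups vanish;

(b) the vector fields of the letters are tangent to $M$, and the resulting fields $Z^M$, $Z\in\mathcal L$, span every tangent space;

(c) $Z^M(o)=0$ if and only if $\pi Z\in\mathfrak p$. ‖

A point is a model for $\mathfrak g$. In any model the fields of the letters are complete, since (1.4) is solved one linear equation at a time. Let $\Phi_g$ be the composition of the flows of a train, the first impulse acting first. We call $\Phi_g(o)$ the *endpoint* of $g$.

By (b) and the Chow–Krener argument [20], for each $x\in M$ there is a word for which $z\mapsto\Phi_{g(z)}(x)$ is a submersion at some $z^*$. Append $g(z^*)^{-1}$ and take a local section. This gives a holomorphic family of trains $\tau_x(y)$, for $y$ in a neighborhood $U_x$ of $x$, with $\Phi_{\tau_x(y)}(x)=y$. In particular, every point of $M$ is an endpoint.

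**Lemma 5.3.** Let $M$ be a model for $\mathfrak p$.

(i) If $\mathfrak p'$ is an open ideal of $\mathfrak p$, then $\{Z:A_gZ\in\mathfrak p'\}$ depends only on the endpoint of $g$.

(ii) If $\mathfrak p\subset\mathfrak g_0$, then $c_t(g)$ depends only on $t$ and the endpoint of $g$. ‖

**Proof.** Identify trains related by reductions, or by smooth deformations of the amplitudes which keep the endpoint fixed. Let $\tilde M$ be the set of classes. The map $([g],y)\mapsto[g\tau_x(y)]$ identifies (the fiber over $x$) $\times\,U_x$ with the part of $\tilde M$ over $U_x$.

For any holomorphic family $g(z)$, the class of $g(z)\tau_x(\Phi_{g(z)}o)^{-1}$ is locally constant where defined. These identifications therefore make $\tilde M$ a covering of $M$, in which such families are continuous. The families $\zeta g$ show that $\tilde M$ is connected. By (a), $\tilde M=M$. It thus suffices to consider deformations with fixed endpoint.

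Identify $T_oM$ with $\mathfrak g/\mathfrak p$. Then

$$A_gZ\bmod\mathfrak p=(\Phi_g^*Z^M)(o),\tag{5.1}$$

since both sides are entire in the amplitudes and have the same Taylor series. Along a deformation put $\omega=\sum\dot z_jA_{g_j}a_j$, where $g_j$ consists of the first $j-1$ impulses. By (5.1), the velocity of the endpoint is $D\Phi_g(o)(\omega\bmod\mathfrak p)$. So $\omega\in\mathfrak p$ if the endpoint is fixed.

By (3.2), the derivative of $A_gZ$ is $[\omega,A_gZ]$. This is a linear differential equation in the finite-dimensional $\mathfrak p$-module $\mathfrak g/\mathfrak p'$, which proves (i).

For (ii), choose $Z_b$ so that the $(\pi Z_b)(0)$ are the standard basis vectors. By the definition of $P_D$, $c_t(Zw)=\sum_b(\pi Z)(0)_b\,c_t(Z_bw)$. Expanding in power series shows that the derivative of $c_t(g)$ is $\sum_b\omega(0)_b\,c_t(Z_bg)$. This vanishes because $\omega\in\mathfrak g_0$. ‖

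**Lemma 5.4.** A connected, simply connected complex Lie group $K$ has a holomorphic representation which embeds it as a closed submanifold of a matrix space. ‖

**Proof.** Take the sum of three representations: one faithful on the Lie algebra (Ado), a faithful unipotent representation of the vector group $K/[K,K]$, and a faithful representation of the semisimple group $K/\operatorname{rad}K$.

By the Levi decomposition, the common kernel of the last two is the connected group $[K,\operatorname{rad}K]$. It acts unipotently in the first, which is therefore injective on it. The image of $[K,K]$ is algebraic by Chevalley's theorem, and the second summand is proper on $K/[K,K]$. So the image of $K$ is closed in the general linear group. Adjoin the inverse of the determinant to make it closed in a matrix space. ‖

**Lemma 5.5.** If $\mathfrak p$ has a model and $\mathfrak p'$ is an open ideal of $\mathfrak p$, then $\mathfrak p'$ has a model with one more stage. If $\dim\mathfrak p/\mathfrak p'=1$, the new stage can be a scalar integrator $\dot\eta=\sum u_i\psi_i(t,\xi)$, where $\xi$ is the previous state and the $\psi_i$ are entire links. ‖

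An integrator is a stage of (1.4) with state $(\eta,1)$.

**Proof.** For $x\in M$, let $N_x\subset\mathcal L$ be the subspace of Lemma 5.3(i). Since $A_g\mathcal L$ is dense, $A_g$ identifies $\mathcal L/N_x$ with $\mathfrak g/\mathfrak p'$. Using the families $g\tau_x(y)$, these quotients form a holomorphic vector bundle $\mathcal E$. Each $Z\in\mathcal L$ gives a holomorphic section $\hat Z$, and these sections span. By (5.1), $\hat Z\mapsto Z^M$ defines a surjection $\mathcal E\to TM$.

Suppose that $\sum f_b\hat Z_b=0$ locally, with holomorphic $f_b$. Evaluate this at the endpoint of $g(a,z)$ and differentiate at $z=0$. We get

$$\sum_b\big((a^Mf_b)\hat Z_b+f_b\widehat{[a,Z_b]}\big)=0.$$

The relations among the $\hat Z$ are thus stable under the letters, and hence under $\mathcal L$. The bracket of $\mathcal L$, extended by the Leibniz rule, therefore makes $\mathcal E$ a transitive holomorphic Lie algebroid.

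A transitive Lie algebroid over a manifold with vanishing second homotopy group is integrable [21]. If the algebroid is holomorphic, so is its source-simply-connected groupoid [22]. A source fiber is then a connected, simply connected holomorphic principal bundle $M'\to M$ whose invariant vector fields are the sections of $\mathcal E$. Its group $K$ has Lie algebra $\mathfrak p/\mathfrak p'$.

The homotopy sequence shows that $K$ is connected and simply connected. Since the second homotopy group of a Lie group vanishes, it also shows that $M'$ satisfies (a). The fields $\hat Z$ satisfy (b), and they satisfy (c) for $\mathfrak p'$ at any point over $o$. The fields of the letters are holomorphic in their times.

It remains to put $M'$ in cascade form. By Lemma 5.4, $M'$ is a closed submanifold of the vector bundle $\mathcal V$ associated with left multiplication on matrices. Its invariant fields extend to fields on $\mathcal V$ which preserve fiberwise linear functions.

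The manifold $M$ is Stein. By Cartan's Theorems A and B [23], $\mathcal V$ is a direct summand of a trivial bundle $M\times\mathbb C^{N'}$. Let $\xi':\mathcal V\to\mathbb C^{N'}$ be given by the inclusion. Its derivative along the letter $(i,s)$ is fiberwise linear. Using the projection onto $\mathcal V$, we write this derivative as $B_i(s,\xi)\xi'$, with $B_i$ holomorphic on $D\times M$. Theorem B extends $B_i$ to an entire link. The map $(\xi,\xi')$ is the required closed embedding of $M'$.

If $K=\mathbb C$, Theorem B gives $M'=M\times\mathbb C$. The invariant fields then have the form of an integrator. ‖

### 5.3. Solution of Problem 1

**Theorem 5.1.** For an analytic system (1.1) whose zero-input solution exists on $I$, the following are equivalent.

(a) For every $t$ in a set of positive measure, the series (1.2) converges for every continuous real input.

(b) $\sup_{t\in I}\|h_n(t;\cdot)/n!\|_\infty^{1/n}\to0$. In particular, (1.2) converges uniformly on bounded sets of complex $L^1$ inputs.

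(c) $V\in L^2(I,F_\lambda)$ for some admissible $\lambda$.

(d) $\Sigma$ is equivalent to a bilinear cascade with entire links.

In (d) the depth can be taken to be at most $d$. ‖

**Proof.** Assume (a). Lemmas 5.2 and 5.5 give a model $M$ of depth at most $d$ for an open subalgebra of $\mathfrak g_0$. By Lemma 5.3(ii), the formula

$$\chi(t,\Phi_g(o))=c_t(g)\tag{5.2}$$

defines a function on $D\times M$. It is holomorphic, by Proposition 2.1(iii) and the local sections $\tau_x$. Extend it to an entire link by Theorem B. Differentiating (5.2) at zero amplitudes gives $(a_1^M\cdots a_n^M\chi(t,\cdot))(o)=c_t(a_1\cdots a_n)$. The cascade thus has the kernels of $\Sigma$, which proves (d).

Assume (d). For input $\zeta u$, solving the stages in turn shows that the output of the cascade is entire in $\zeta$. So (1.2) converges for all $t$ and $u$, and Proposition 2.1(iii) gives (b).

Assume (b). Choose positive $\epsilon_n\to0$ with $\sup_t\|h_n(t;\cdot)\|_2\le n!\,\epsilon_n^n$ for $n\ge1$. The weights $\lambda_0=1$, $\lambda_n=\epsilon_n^{-n}/n!$ are admissible, and $\|V_t\|^2\le C+\sum\epsilon_n^n$. This gives (c).

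Finally, (c) implies (a) by (1.3). ‖

**Remark.** If $\Sigma$ is real, separating real and imaginary parts gives a real cascade of the same depth.

## 6. Structure in the Fock Space Case

We now use the finite order supplied by Proposition 2.1(ii).

**Lemma 6.1.** Let $\mathfrak s$ be simple and finite-dimensional. Let $\pi:\mathcal L\to(\mathfrak s\otimes\mathcal O_q)\rtimes W_q$ have finite order. Suppose that $v\pi$ is transitive and that the closure of $\pi\mathcal L$ contains $\mathfrak s\otimes\mathcal O_q$. Then $v\pi\mathcal L$ is nilpotent and finite-dimensional. ‖

**Proof.** We may assume $q\ge1$. For $Y_j=(\phi_j,v_j)$, $0\le j\le q$, put

$$d_j=(-1)^j\det(v_0,\dots,\widehat{v_j},\dots,v_q),\qquad \Omega(Y_0,\dots,Y_q)=\sum_jd_j\phi_j.$$

By Cramer's rule, $\sum d_jY_j=(\Omega,0)$. Bracketing this identity with $Y=(\phi,v)$ gives

$$\sum_j\Omega(\dots,[Y,Y_j],\dots)=v\Omega+[\phi,\Omega]-(\operatorname{div}v)\Omega.$$

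Let $Q=\langle\Omega(Y_0,\dots,Y_q),\Omega(Y_0',\dots,Y_q')\rangle$, where $\langle\cdot,\cdot\rangle$ is the Killing form. Then (4.2) holds with $e=1$, $\nu=2q+2$ and $\nabla_Y=v-2\operatorname{div}v$.

For $j\ge1$ take $Y_j=Y_j'\in\pi\mathcal L$ with independent $v_j(0)$, and take $Y_0,Y_0'\in\mathfrak s\otimes\mathcal O_q$. Then $Q=d_0^2\langle\phi_0,\phi_0'\rangle$, with $d_0$ a unit. Hence $\mathcal W=\mathcal O_q$, and the first alternative of Proposition 4.1 is excluded. It remains to verify (4.3).

Let $g$ and $\mathbf w$ be as in (4.3), put $R=\|g\|$, and let the times of $\mathbf w$ lie within $\delta\le\kappa_1$ of $s$. Let $Z=\sum\alpha_j[w_j]$ with $\sum|\alpha_j|\le1$. Suppose that $Y=A_gZ$ satisfies $v(Y)(0)=0$. We bound the spectral radius $\varrho$ of $\operatorname{ad}\phi(Y)(0)$.

The operator $\operatorname{ad}Y$ acts on the space $\mathfrak s\oplus\mathbb C^q$ of values at $0$, and restricts to $\operatorname{ad}\phi(Y)(0)$ on $\mathfrak s$. Fix finitely many words $w^*$, of length at most $l^*$, for which the $(\pi[w^*])(0)$ span this space. For every $p\ge1$,

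$$\varrho^p\le C\max_{w^*}\big|((\operatorname{ad}Y)^p\pi[w^*])(0)\big|.$$

The expression on the right is obtained by applying $\pi$ termwise to $E(\operatorname{ad}Z)^pE^{-1}[w^*]$, where $E$ is the product of exponentials in the definition of $A_g$. Its terms of degree $n$ in the amplitudes are brackets of length at most $n+pl+l^*$, of total weight at most $2^{pl}(2R)^n/n!$.

If $pl\delta\le1$, all these words lie in one fixed bounded family. Finite order then gives

$$\varrho^p\le C^p(pl+l^*)!\sum_n\frac{(CR)^n}{(n!)^\eta}\le C^p(pl+l^*)!\,\exp\big(C(2+R)^{1/\eta}\big).$$

Take $p=\lceil(2+R)^{1/\eta}\rceil$. We obtain $\varrho\le(2+R)^{C}$ whenever $\delta\le(2+R)^{-C}$, with $C$ depending on $l$.

Now put $Y_j=A_g[w_j]$. The element $A_g\sum d_j(0)[w_j]$ has value $(\Omega(0),0)$ at the origin, and each $|d_j(0)|$ is at most $\prod(1+|v_i(0)|)$. The same holds for the second group of arguments. Apply the bound on $\varrho$ to the normalized sum and difference of these two elements. Since $\langle X,X\rangle$ is the sum of the squared eigenvalues of $\operatorname{ad}X$, polarization gives (4.3). ‖

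**Theorem 6.1.** Let $\Sigma$ be as in Theorem 5.1, and suppose that $V_t\in F_\rho$ for every $t$ in a set of positive measure. Then $\Sigma$ is equivalent to a system

$$\begin{aligned}\dot\xi&=\sum_iu_iB_i^0(t)\,\xi,\\ \dot X&=\sum_iu_iB_i(t,\xi)\,X,\\ \dot\eta_j&=\sum_iu_i\psi_{ji}(t,\xi,X,\eta_1,\dots,\eta_{j-1}),\\ y&=\chi(t,\xi,X,\eta),\end{aligned}\tag{6.1}$$

with finitely many scalar $\eta_j$, strictly triangular matrices $B_i^0(t)$, and entire links. ‖

**Proof.** The construction of Section 5 applies, and $\pi$ has finite order by Proposition 2.1(ii) and Lemma 3.2. Let $\theta$ run through the adjoint actions on the nonabelian factors. By Lemmas 5.1 and 6.1, each $v\theta\mathfrak g$ is finite-dimensional and nilpotent. Put

$$\mathfrak a=\bigcap_\theta\ker v\theta,\qquad \mathfrak b=\{Y\in\mathfrak a:(\theta Y)(0)=0\text{ for all }\theta\}.$$

Then $\mathfrak a$ is an open ideal of $\mathfrak g$ with nilpotent quotient, and $\mathfrak b$ is an open ideal of $\mathfrak a$.

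Filter any open subalgebra of $\mathfrak b$ by its intersections with the $\mathfrak i_l$. Each factor is abelian or is a closed subalgebra of some $\mathfrak s\otimes\mathfrak m$, where $\mathfrak m$ is the maximal ideal of $\mathcal O_{q'}$. In the second case it is pronilpotent. Every discrete quotient of such an open subalgebra is therefore solvable.

With the $\mathfrak p_j$ of Lemma 5.2, consider the chain

$$\mathfrak g\supset\mathfrak a\supset\mathfrak b\supset\mathfrak b\cap\mathfrak p_1\supset\dots\supset\mathfrak b\cap\mathfrak p_r.$$

From $\mathfrak b$ onward it can be refined so that each member is an ideal of codimension one in its predecessor. Apply Lemma 5.5 along the refined chain. The first manifold is a simply connected nilpotent group, for which we use a faithful unipotent representation. Formula (5.2) supplies the output. ‖

**Remark.** The form (6.1) alone does not imply membership in $F_\rho$. The system $\dot\eta=u$, $y=\exp(\exp\eta)$ has this form but violates the bound $|V_t(u)|\le\|V_t\|e^{\|u\|^2/2\rho}$ of [1].

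## 7. Example

Consider the oscillator

$$\ddot x+\gamma\dot x+\psi(x)=u,\qquad y=h(x,\dot x),\tag{7.1}$$

with any initial state $(x_0,p_0)$ whose free motion exists on $I$. Let $\psi$ and $h$ be analytic on connected neighborhoods of that motion, with $\psi$ not affine and $h$ not constant. The pendulum and the Duffing oscillator are included.

*For every $t\in(0,1]$, the Volterra series of (7.1) diverges for some continuous real input. Hence $V_t$ lies in no admissible $F_\lambda$.*

To see this, put $p=\dot x$ and $f=p\partial_x-(\psi+\gamma p)\partial_p$. The Taylor series of the $G_a$ generate the same closed Lie algebra as the fields $(\operatorname{ad}f)^j\partial_p$. These fields are Hamiltonian, since $[f,X_K]=X_{fK+\gamma K}$ for a Hamiltonian field $X_K$. The Hamiltonians of the algebra, with the constants, form a closed space $\mathcal H$ which is stable under $f$ and under Poisson brackets. It contains $x$, hence $p$ and $\psi$.

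Let $\mathcal Q\subset\mathcal H$ consist of the series in $x-x_0$ alone. It is stable under differentiation and under $(\phi_1,\phi_2)\mapsto\phi_1'\phi_2'=\pm\{f\phi_1,\phi_2\}$. A derivative of $\psi$, less its affine part, gives $\phi\in\mathcal Q$ of order exactly $2$.

Suppose that $\mathcal Q$ has no nonzero element of order at least $3$. Then it is spanned by $1,x,\phi$, and $(\phi')^2$ is a multiple of $\phi$. So $\phi$ and $\psi$ are quadratic. But then $\mathcal H$ contains $xp$ and $p^2-x\psi$. Their bracket shows that it contains the cubic $x(x\psi)'+2x\psi$, a contradiction.

Differentiation now gives an element of order exactly $3$, and the products $\phi_1'\phi_2'$ give all higher orders. Thus $\mathcal Q=\mathbb C[[x-x_0]]$. For $\phi\in\mathcal Q$, $f^j\phi$ equals $p^j\phi^{(j)}$ plus terms of lower degree in $p$. Hence $\mathcal H$ contains every formal series. The Lie algebra is the full Hamiltonian algebra, whose $k$-jets have dimension asymptotic to $k^2/2$.

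The values at $0$ of the fields in $P_{\{t\}}$ form a subspace of $\mathbb C^2$ invariant under $\mathfrak{sl}_2$. If it were all of $\mathbb C^2$, Lemma 3.1 would make $H_t$ constant. So $P_{\{t\}}$ is the isotropy of the Taylor expansion map $\mathcal L\to W_2$. Convergence for all continuous real inputs would make this map entire, by Proposition 2.1 and Lemma 3.2. This contradicts Corollary 4.1. ‖

## 8. Conclusion

For finite-dimensional analytic control-affine systems on a finite interval, convergence of the Volterra series for all inputs, membership in an admissible Fock space, and equivalence to a bilinear cascade with entire links are the same property. In the space $F_\rho$ the cascade reduces to a nilpotent stage, one further bilinear stage, and integrators. We have not determined the growth conditions on the links of (6.1) which characterize membership in a given $F_\rho$.

## REFERENCES

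[1] Zyla, L.V. and de Figueiredo, R.J.P., "Nonlinear System Identification Based on a Fock Space Framework," Rice University EE Technical Report 7901, 1979.

[2] de Figueiredo, R.J.P., "A Generalized Fock Space Framework for Nonlinear System and Signal Analysis," IEEE Trans. Circuits Syst., 30, 1983.

[3] Bruni, C., Di Pillo, G. and Koch, G., "On the Mathematical Models of Bilinear Systems," Ricerche di Automatica, 2, 1971.

[4] Brockett, R.W., "Volterra Series and Geometric Control Theory," Automatica, 12, 1976.

[5] Beauchard, K., Le Borgne, J. and Marbach, F., "On Expansions for Nonlinear Systems, Error Estimates and Convergence Issues," arXiv:2012.15653.

[6] Gray, W.S. and Wang, Y., "Fliess Operators on $L_p$ Spaces: Convergence and Continuity," Systems Control Lett., 46, 2002.

[7] Thitsa, M. and Gray, W.S., "On the Radius of Convergence of Interconnected Analytic Nonlinear Input-Output Systems," SIAM J. Control Optim., 50, 2012.

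[8] Crouch, P.E., "Dynamical Realizations of Finite Volterra Series," SIAM J. Control Optim., 19, 1981.

[9] Krener, A.J., "A Decomposition Theory for Differentiable Systems," SIAM J. Control Optim., 15, 1977.

[10] Fliess, M., "Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives," Invent. Math., 71, 1983.

[11] Fliess, M., "Décompositions en cascade des systèmes automatiques et feuilletages invariants," Bull. Soc. Math. France, 113, 1985.

[12] Hayman, W.K., *Meromorphic Functions*, Clarendon Press, 1964.

[13] Ransford, T., *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[14] Zorn, M.A., "Characterization of Analytic Functions in Banach Spaces," Ann. of Math., 46, 1945.

[15] Young, L.C., "An Inequality of the Hölder Type, Connected with Stieltjes Integration," Acta Math., 67, 1936.

[16] Guillemin, V. and Sternberg, S., "An Algebraic Model of Transitive Differential Geometry," Bull. Amer. Math. Soc., 70, 1964.

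[17] Guillemin, V., "A Jordan-Hölder Decomposition for a Certain Class of Infinite Dimensional Lie Algebras," J. Differential Geom., 2, 1968.

[18] Conn, J.F., *Non-Abelian Minimal Closed Ideals of Transitive Lie Algebras*, Princeton University Press, 1981.

[19] Bakalov, B., D'Andrea, A. and Kac, V.G., "Theory of Finite Pseudoalgebras," Adv. Math., 162, 2001.

[20] Krener, A.J., "A Generalization of Chow's Theorem and the Bang-Bang Theorem to Nonlinear Control Problems," SIAM J. Control, 12, 1974.

[21] Crainic, M. and Fernandes, R.L., "Integrability of Lie Brackets," Ann. of Math., 157, 2003.

[22] Laurent-Gengoux, C., Stiénon, M. and Xu, P., "Integration of Holomorphic Lie Algebroids," Math. Ann., 345, 2009; arXiv:0803.2031.

[23] Forstnerič, F., *Stein Manifolds and Holomorphic Mappings*, 2nd ed., Springer, 2017.
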